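# A Short Proof of Asymptotic Normality for the Dynamically Adjusted Surrogate Index

Claude

*Autonomous unpublished manuscript*

## Abstract

The long-term effect of a new treatment must often be inferred from a short record of that treatment and a long record of older ones. Battocchi et al. (2021) proposed a cross-fitted estimator for this problem. Their main theorem states that it is asymptotically normal at the root-$n$ rate and yields uniformly valid confidence intervals. We give a short, self-contained proof. We write each block of the score as an instrument times a residual and prove one exact identity for its mean. This identity gives identification, Neyman orthogonality and the bias bound together. The proof uses no functional derivative and no general theorem on double machine learning. We also correct a sign in the published rate condition and make explicit the non-degeneracy conditions on which the original proof relies. Examples show that the statement is false without these repairs.

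## 1 Introduction

A retailer that launches a loyalty scheme, or a clinic that adopts a therapy, has to judge it long before the final outcomes arrive. The surrogate index of Athey et al. (2020) meets this need by learning from historical data how short-term signals predict long-term outcomes. If the historical units kept receiving treatments, however, the prediction also absorbs the effects of those later treatments. Battocchi et al. (2021) remove these effects with a structural nested mean model, and estimate all parameters from one system of cross-fitted equations. Their main result, Theorem 6.10 of the arXiv version, gives asymptotic normality and uniform coverage.

The original proof passes through six lemmas and two intermediate theorems. It derives three representations of the target, computes nine first derivatives with respect to the nuisance functions, and computes two families of second derivatives. It then invokes Theorem 3.1 and Corollary 3.1 of Chernozhukov et al. (2018) for the probabilistic part.

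Our main contribution is a proof with a single lemma, whose only external input beyond elementary probability is the central limit theorem. Every block of the score is one product, including the block that spans both datasets. At the true parameter, the errors of the many nuisance functions enter the residual of that product only as functions of a state, so they never have to be examined one at a time. The bias is exactly the mean product of the errors in the two factors, and the rate assumption is the Cauchy–Schwarz bound on it.

A second, smaller contribution is to settle the hypotheses. We keep the original estimator, model, product rates and conclusions. One sign in the printed rate condition has to be reversed, and the variance and the two population shares must not degenerate as $n$ grows. Section 5 shows what fails otherwise.

The problem belongs to the literatures on surrogates (Prentice, 1989; Athey et al., 2020) and on residual-on-residual estimation (Robinson, 1988; Lewis & Syrgkanis, 2020). The individual devices we use are known. Telescoping counterfactual outcomes is due to Robins (1994, 2004). Exact product formulas for the bias are the mixed bias property of Rotnitzky et al. (2021), and Battocchi et al. prove one for two of their nuisance functions in the static case. Conditioning on the training half is the standard way to analyze sample splitting (Schick, 1986; Chernozhukov et al., 2018; Kennedy et al., 2020). The closest work in method is that of Chernozhukov et al. (2023), who replace derivatives by an exact expansion, and of Chernozhukov et al. (2022), who prove a mixed bias formula for nested regressions and treat surrogate weights as Riesz representers. Their theorems concern estimators of scalar functionals and take an identifying formula as given. Recent work extends the surrogate approach to hidden confounding (Hung & Chen, 2026) and adaptive experiments (Kawato, 2026). What we add is the reduction of the whole system of Battocchi et al., starting from its causal assumptions, to one identity.

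## 2 Problem and Proof Strategy

In period $t$ a customer in state $S_{t-1}$ receives a treatment $T_t$, moves to state $S_t$ and generates revenue $Y_t$. Historical customers are followed for $M$ periods. Customers offered the new treatment are followed only until $S_1$. We want the effect of their first treatment on total revenue, if no further treatment is given.

### 2.1 The argument in two periods

Suppose that $M=2$, and that a unit of treatment in period $t$ adds $\theta_t$ to total revenue. Let $u(S_1)$ be expected total revenue when there is no second treatment. The model gives three regression equations:

$$
\begin{aligned}
\text{historical:}&& Y_2-\theta_2T_2&=\text{function of }S_1+\text{noise},\\
\text{historical:}&& Y_1+Y_2-\theta_2T_2&=u(S_1)+\text{noise},\\
\text{experimental:}&& u(S_1)-\theta_1T_1&=\text{function of }S_0+\text{noise}.
\end{aligned}
$$

The estimator multiplies the three noise terms by the instruments $T_2-\mathbb E[T_2\mid S_1]$, $q(S_1)$ and $T_1-\mathbb E[T_1\mid S_0]$, and adds the last two products.

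An error in an instrument alone causes no bias, because the noise is conditionally centered. An error in an unnamed function alone causes none, because its instrument is conditionally centered. An error in $u$ enters the last two noise terms with opposite signs, and $q$ is the weight that makes the two contributions cancel. Only products of errors remain. Lemma 4.3 proves this for every $M$.

## 3 Formal Setting

There is an experimental population $e$ and an observational population $o$. In each, for $t=1,\dots,M$,

$$
T_t=\pi_t(\text{past},\eta_t),\qquad S_t=F_t(S_{t-1},T_t,\epsilon_t),\qquad Y_t=G_t(S_t,\zeta_t),\tag{1}
$$

where $S_0$ and all the shocks are independent. This is the structural form of the Markovian causal graph of Battocchi et al., with the policy allowed to depend on all earlier states, treatments and outcomes. The functions, the shock distributions and the treatment spaces may differ between the populations.

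An observation $Z$ consists of a population label together with $(S_0,T_1,S_1)$ in population $e$, or the trajectory from $S_1$ onwards in population $o$. We have $n$ independent observations. The labels are either i.i.d., or fixed with $\Pr(a)=n_a/n$ for $a\in\{e,o\}$. The shares $\Pr(e)$ and $\Pr(o)$ are bounded away from zero. We take $\Pr(o\mid S_1)>0$ almost surely, as the definition of $q^*$ below requires.

Let $Y_j^{[t]}$ be the outcome in period $j$ when treatments follow the policy through period $t$ and are zero afterwards. These outcomes are taken to be integrable, and $Y_j^{[t]}=Y_j$ for $j\le t$. Put

$$
\bar Y_t=\sum_{j=t}^M Y_j,\qquad R_t=\sum_{j=t+1}^M Y_j^{[t]}.
$$

Thus $R_t$ is the outcome still to come if treatment stops after period $t$, and $R_M=0$.

The *blip function* $\gamma_{t,j}(\tau,s)$ is the mean change in $Y_j$ when a unit in state $S_{t-1}=s$ receives $(\tau,0,\dots,0)$ from period $t$ on, instead of all zeros. By (1),

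$$
\gamma_{t,j}(T_t,S_{t-1})=\mathbb E\big[Y_j^{[t]}-Y_j^{[t-1]}\mid S_{t-1},T_t\big].
$$

**Assumption 3.1 (Linear Blips).** For $t=1$ in population $e$, for $t\ge2$ in population $o$, and for all $j\ge t$, we have $\gamma_{t,j}=\theta_{t,j}^\top\phi_t$ for a known feature map $\phi_t$ with values in $\mathbb R^d$.

**Assumption 3.2 (Dynamic Invariance).** $\mathbb E_e[Y_1+R_1\mid S_1]=\mathbb E_o[Y_1+R_1\mid S_1]$.

Write $\Phi_t=\phi_t(T_t,S_{t-1})$, $\theta_t^*=\sum_{j\ge t}\theta_{t,j}$ and $\theta^*=(\theta_1^*;\dots;\theta_M^*)$. Our $\theta_1$ and $\theta_t$ are the $\theta_0$ and $\theta_{o,t}$ of Battocchi et al. The long-term effect in population $e$ of first treatment $t_1$ relative to $t_0$, with no later treatment, is

$$
\tau(t_1,t_0)=\theta_1^{*\top}\mathbb E_e[Q],\qquad Q=\phi_1(t_1,S_0)-\phi_1(t_0,S_0).
$$

**Notation.** $\mathbb E_a$ and $\|\cdot\|_{2,a}$ are the mean and the $L^2$ norm in population $a$. Without a subscript they refer to the pooled population, unless we are working within one population. $\mathbb E_n$ averages over all observations, and $\mathbb E_{n,a}$ over those with label $a$. Population means and norms treat estimated functions as fixed. The constants $c,C>0$ depend neither on $n$ nor on the data generating process.

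## 4 Surrogates with Dynamic Adjustment: Identification and Inference

### 4.1 The Score as a Product

**Definition 4.1 (Nuisance Functions).** The collection $f=\{g,h,q,p_{e,1},g_t,p_{e,t},b_t,p_{j,t}\}_{2\le t\le j\le M}$ has true value $f^*$ given by

$$
\begin{aligned}
g^*(S_1)&=\mathbb E_o[\bar Y_1\mid S_1], & h^*(S_0)&=\mathbb E_e[g^*(S_1)\mid S_0],\\
g_t^*(S_1)&=\mathbb E_o[\Phi_t\mid S_1], & p_{e,t}^*(S_0)&=\mathbb E_e[g_t^*(S_1)\mid S_0],\\
b_t^*(S_{t-1})&=\mathbb E_o[\bar Y_t\mid S_{t-1}], & p_{j,t}^*(S_{t-1})&=\mathbb E_o[\Phi_j\mid S_{t-1}],\\
p_{e,1}^*(S_0)&=\mathbb E_e[\Phi_1\mid S_0], & q^*(S_1)&=\frac{\Pr(e\mid S_1)}{\Pr(o\mid S_1)}\,\mathbb E_e[\Phi_1-p_{e,1}^*(S_0)\mid S_1].
\end{aligned}
$$

Each component of $f$ takes the same argument as its true value, and we suppress these arguments.

**Definition 4.2 (Instruments, Residuals and Scores).** The score is $\psi=(\psi_1;\dots;\psi_M)$, where $\psi_t(\theta,f)=w_t(f)\,r_t(\theta,f)$ and the factors are as follows.

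| Block | Population | Instrument $w_t\in\mathbb R^d$ | Residual $r_t\in\mathbb R$ |
|---|---|---|---|
| $t=1$ | $e$ | $\Phi_1-p_{e,1}$ | $g-h-\theta_1^\top(\Phi_1-p_{e,1})-\sum_{j\ge2}\theta_j^\top(g_j-p_{e,j})$ |
| $t=1$ | $o$ | $q$ | $\bar Y_1-g-\sum_{j\ge2}\theta_j^\top(\Phi_j-g_j)$ |
| $t\ge2$ | $e$ | $0$ | $0$ |
| $t\ge2$ | $o$ | $\Phi_t-p_{t,t}$ | $\bar Y_t-b_t-\sum_{j\ge t}\theta_j^\top(\Phi_j-p_{j,t})$ |

These are Definitions 6.6 and 6.7 of Battocchi et al., with evident misprints in subscripts corrected. We write $w_t^*,r_t^*,\psi^*$ for the values at $(\theta^*,f^*)$, and set

$$
\Delta w_t(f)=w_t(f)-w_t^*,\qquad \Delta r_t(f)=r_t(\theta^*,f)-r_t^*.
$$

**Lemma 4.3 (Exact Bias).** *Suppose that (1) and Assumptions 3.1 and 3.2 hold, and that the outcomes, the features, $f$ and $f^*$ are square integrable. Then $\mathbb E_e[\psi^*\mid S_0]=0$, $\mathbb E_o[\psi^*]=0$, and for every $t$,*

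$$
\mathbb E[\psi_t(\theta^*,f)]=\mathbb E[\Delta w_t(f)\,\Delta r_t(f)].\tag{2}
$$

Both factors on the right are linear in $f-f^*$, so Neyman orthogonality follows at once, although we will not need it.

### 4.2 Estimation and Inference

**Algorithm 1 (Battocchi et al., 2021).**

1. Split the observations at random into halves $I_1,I_2$, either as one pool or within each population.
2. For $k=1,2$, fit $\hat f_k$ on the observations outside $I_k$. In sample averages, $\hat f$ stands for $\hat f_k$ on $I_k$.
3. Return the solution $\hat\theta$ of $\mathbb E_n[\psi(\theta,\hat f)]=0$.

**Assumption 4.4 (Nuisance Rates).** For $k=1,2$ we have $\|\hat f_k-f^*\|_2=o_p(1)$, where each function is evaluated on the observations whose score uses it. Moreover, for every $t$ and $a\in\{e,o\}$,

$$
\|\Delta w_t(\hat f_k)\|_{2,a}\;\|\Delta r_t(\hat f_k)\|_{2,a}=o_p(n^{-1/2}).
$$

The three nonzero rows of the table give the three product conditions in Assumption 6.9 of Battocchi et al., up to the sign discussed below. As there, the products constrain only a combination of the regression errors.

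Define

$$
J=\mathbb E[\nabla_\theta\psi(\theta^*,f^*)],\qquad \Sigma=\mathbb E[\psi^*\psi^{*\top}],\qquad V=J^{-1}\Sigma J^{-\top}.
$$

Define $\hat J,\hat\Sigma,\hat V$ by the same formulas, with $\mathbb E_n,\hat\theta,\hat f$ in place of $\mathbb E,\theta^*,f^*$. If $\hat J$ is singular, the estimates may be defined arbitrarily.

**Theorem 4.5 (Estimation and Inference; Theorem 6.10 of Battocchi et al.).** *Fix $d$ and $M$. Let $\mathcal D_n$ be families of processes as in Section 3 that satisfy Assumptions 3.1 and 3.2, and let Assumption 4.4 hold uniformly over $\mathcal D_n$. Suppose that the outcomes, the features, and the true and estimated nuisance functions are bounded by a constant. Suppose also that, for some $\lambda>0$,*

$$
\mathbb E_e[\operatorname{Cov}_e(\Phi_1\mid S_0)]\succeq\lambda I,\qquad \mathbb E_o[\operatorname{Cov}_o(\Phi_t\mid S_{t-1})]\succeq\lambda I\quad(t\ge2).\tag{3}
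$$

*Then $\theta^*$ is the unique solution of $\mathbb E[\psi(\theta,f^*)]=0$, and the following hold uniformly over $\mathcal D_n$.*

*(i) $\hat\theta-\theta^*=-J^{-1}\mathbb E_n[\psi^*]+o_p(n^{-1/2})$ and $\hat V=V+o_p(1)$.*

*(ii) If $V\succeq cI$, then*

$$
\sqrt n\,V^{-1/2}(\hat\theta-\theta^*)=-\frac1{\sqrt n}\sum_{i=1}^nV^{-1/2}J^{-1}\psi^*(Z^i)+o_p(1)\ \to_d\ N(0,I_{dM}).
$$

*(iii) Let $\nu\ne0$ satisfy $\nu^\top V\nu\ge c\|\nu\|^2$, as every $\nu\neq0$ does when $V\succeq cI$. Let $z$ be the $1-\alpha/2$ quantile of $N(0,1)$, and let $\mathrm{CI}=\big[\nu^\top\hat\theta\pm z\sqrt{\nu^\top\hat V\nu/n}\,\big]$. Then*

$$
\sup_{D\in\mathcal D_n}\big|\Pr\nolimits_D(\nu^\top\theta^*\in\mathrm{CI})-(1-\alpha)\big|\to0.
$$

**Relation to the printed statement.** There are two differences in the hypotheses.

First, the printed theorem does not list lower bounds on $V$ or on the population shares. For a single fixed process they say only that $V^{-1/2}$ exists and that both populations occur. For families, the original proof needs them as well. The result it invokes assumes that the singular values of $J$ and the eigenvalues of $\Sigma$ are bounded below (Chernozhukov et al., 2018, Assumptions 3.1 and 3.2).

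Second, for $t\ge2$ the residual error in population $o$ satisfies

$$
-\Delta r_t(\hat f)=(\hat b_t-b_t^*)-\sum_{j\ge t}\theta_j^{*\top}(\hat p_{j,t}-p_{j,t}^*),
$$

whereas the third printed rate condition has a plus sign before the sum.

Inference for the long-term effect, Corollary 6.11 of Battocchi et al., follows from part (i).

**Corollary 4.6 (Treatment Effects).** *In the setting of Theorem 4.5, let $Q$ be bounded, let $\hat\tau=\hat\theta_1^\top\mathbb E_{n,e}[Q]$, and suppose that*

$$
s^2:=\frac{\operatorname{Var}_e(Q^\top\theta_1^*)}{\Pr(e)}+\mathbb E_e[Q]^\top V_{11}\,\mathbb E_e[Q]\ \ge\ c,
$$

*where $V_{11}$ is the leading $d\times d$ block of $V$. Let $\hat s^2$ be the sample analogue of $s^2$. Then $\sqrt n(\hat\tau-\tau(t_1,t_0))/s\to_dN(0,1)$, and the coverage of $[\hat\tau\pm z\hat s/\sqrt n]$ tends to $1-\alpha$, uniformly over $\mathcal D_n$.*

## 5 A Linear Markovian Example

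The following example shows that the repairs to the printed statement are needed. Let $M=2$, $d=1$, $\Pr(e)=1/2$, $S_0=0$ and $\Phi_t=T_t$. In both populations let $T_1,T_2,\epsilon_1,\epsilon_2$ be independent uniform signs, and for $0<\sigma\le1$ let

$$
Y_1=S_1=\sigma\epsilon_1,\qquad Y_2=S_2=T_2+\sigma\epsilon_2.
$$

Then $\theta^*=(0;1)$, $g^*(S_1)=S_1$, and all other true nuisance functions vanish. Condition (3) holds with $\lambda=1$, and $V=2\sigma^2I$.

Take every nuisance estimate to be exact, except for constants $\hat p_{2,2}=x$ and $\hat b_2=y$ that tend to zero. The second estimating equation gives

$$
\hat\theta_2-1=\frac{\mathbb E_{n,o}[(T_2-x)(\sigma\epsilon_2+x-y)]}{\mathbb E_{n,o}[(T_2-x)^2]}
=\frac{x(y-x)+O_p\big((\sigma+|x-y|)/\sqrt n\big)}{1+o_p(1)}.
$$

**The sign.** Let $\sigma=1$ and $x=-y=n^{-1/8}$. The printed rate condition involves $|x|\,|x+y|=0$, so it holds. But $n^{1/4}(\hat\theta_2-1)\to_p-2$, so the estimator is not root-$n$ consistent.

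**The variance.** Let $\sigma=1/n$, $x=n^{-1/3}$ and $y=0$. The rate condition holds with either sign, and $V$ is invertible for every $n$. But $n^{2/3}(\hat\theta_2-1)\to_p-1$, so the statistic in (ii) diverges. The fitted residuals $r_2$ are uniformly $O_p(n^{-1/3})$, and $\hat V_{22}=\hat\Sigma_{22}/\hat J_{22}^2$. The interval for $\theta_2^*$ therefore has length $O_p(n^{-5/6})$, and its coverage tends to zero.

**The shares.** If instead the labels are i.i.d. and one share is $n^{-2}$, that sample is empty with probability tending to one. The estimating equations then do not determine $\hat\theta$.

## Appendix A: Proofs of the Results in Section 4

### A.1 Proof of Lemma 4.3

We have

$$
\psi_t(\theta^*,f)=w_t(f)\,r_t^*+w_t^*\,\Delta r_t+\Delta w_t\,\Delta r_t,
$$

and we show that the first two terms have mean zero.

**The first term.** Let $\mathcal F_t$ be the history up to and including $T_t$. The shocks $(\epsilon_j,\zeta_j)_{j\ge t}$ are independent of $\mathcal F_t$. By (1), $R_{t-1}$ is a function of these shocks and $S_{t-1}$, while $Y_t+R_t$ is a function of these shocks and $(S_{t-1},T_t)$. Also $Y_t+R_t-R_{t-1}=\sum_{j\ge t}(Y_j^{[t]}-Y_j^{[t-1]})$. Hence, within population $e$ for $t=1$ and within population $o$ for $t\ge2$, Assumption 3.1 gives

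$$
\mathbb E[Y_t+R_t-\theta_t^{*\top}\Phi_t\mid\mathcal F_t]=\mathbb E[R_{t-1}\mid\mathcal F_t]=\mathbb E[R_{t-1}\mid S_{t-1}].\tag{4}
$$

For $t\ge2$, define in population $o$

$$
H_t:=\bar Y_t-\sum_{j\ge t}\theta_j^{*\top}\Phi_j=R_{t-1}+\sum_{j\ge t}\big(Y_j+R_j-\theta_j^{*\top}\Phi_j-R_{j-1}\big).
$$

By (4), the $j$th term of the last sum has mean zero given $\mathcal F_j$, and so also given $\mathcal F_t$. Therefore

$$
\mathbb E[H_t\mid\mathcal F_t]=\mathbb E[R_{t-1}\mid S_{t-1}].\tag{5}
$$

Now let $u=g^*-\sum_{j\ge2}\theta_j^{*\top}g_j^*$. Then

$$
u(S_1)=\mathbb E_o[Y_1+H_2\mid S_1]=\mathbb E_o[Y_1+R_1\mid S_1]=\mathbb E_e[Y_1+R_1\mid S_0,T_1,S_1].
$$

The second equality follows from (5). The third uses Assumption 3.2, and the fact that $Y_1+R_1$ is a function of $S_1$ and of shocks independent of $(S_0,T_1,S_1)$. So by (4), equation (5) also holds for $t=1$ in population $e$, with $H_1:=u(S_1)-\theta_1^{*\top}\Phi_1$.

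In the first and last rows of the table, Definition 4.1 gives $r_t^*=H_t-\mathbb E[H_t\mid S_{t-1}]$. By (5) this has mean zero given $\mathcal F_t$, and $w_t(f)$ is $\mathcal F_t$-measurable. In the second row, $r_1^*=Y_1+H_2-u(S_1)$ has mean zero given $S_1$, and $w_1(f)=q(S_1)$. Thus for all $t$,

$$
\mathbb E_e[w_t(f)\,r_t^*\mid S_0]=0,\qquad \mathbb E_o[w_t(f)\,r_t^*]=0.
$$

Taking $f=f^*$ proves the two claims about $\psi^*$.

**The second term.** For $t\ge2$, in population $o$, the error $\Delta r_t$ is a function of $S_{t-1}$, and $w_t^*$ has mean zero given $S_{t-1}$. So $\mathbb E[w_t^*\Delta r_t]=0$.

For $t=1$, the function $g-\sum_{j\ge2}\theta_j^{*\top}g_j$ enters the first two rows with opposite signs, and the other nuisance functions in $r_1$ depend only on $S_0$. Hence, for some functions $\delta_0$ and $\delta_1$,

$$
\Delta r_1=1\{e\}\,\delta_0(S_0)+(1\{e\}-1\{o\})\,\delta_1(S_1).
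$$

The first summand is orthogonal to $w_1^*$ because $\mathbb E_e[w_1^*\mid S_0]=0$. So is the second, because by the definition of $q^*$,

$$
\mathbb E\big[(1\{e\}-1\{o\})\,w_1^*\mid S_1\big]=\Pr(e\mid S_1)\,\mathbb E_e[\Phi_1-p_{e,1}^*\mid S_1]-\Pr(o\mid S_1)\,q^*(S_1)=0.\qquad\blacksquare
$$

### A.2 Proof of Theorem 4.5

We argue along an arbitrary sequence $D_n\in\mathcal D_n$. This gives uniformity, since a failure of uniform convergence would show up along some sequence.

**The Jacobian.** The score is affine in $\theta$, and $\psi_t$ involves only $\theta_t,\dots,\theta_M$. So $J$ is block triangular. Its diagonal blocks are the matrices in (3) multiplied by $-\Pr(e)$ or $-\Pr(o)$, so $|\det J|$ is bounded away from zero. The entries of $J$ are bounded, and by Cramer's rule so are those of $J^{-1}$. Lemma 4.3 gives $\mathbb E[\psi(\theta,f^*)]=J(\theta-\theta^*)$. Thus $\theta^*$ is the unique root, and $\theta^*=-J^{-1}\mathbb E[\psi(0,f^*)]$ is bounded.

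**Cross-fitting.** Let $\Gamma(f)$ be any entry of $\psi$, $\nabla_\theta\psi$ or $\psi\psi^\top$ at $(\theta^*,f)$, and let $\Delta_k=\Gamma(\hat f_k)-\Gamma(f^*)$. Since $\Gamma$ is a fixed polynomial in bounded quantities, $\|\Delta_k\|_{2,a}\le C\|\hat f_k-f^*\|_2=o_p(1)$.

Consider the $N=n\Pr(a)/2+O_p(\sqrt n)$ observations in $I_k$ with label $a$. Given the labels, the split and $\hat f_k$, they are i.i.d. from population $a$. The sum of $\Delta_k$ over them has conditional mean

$$
N\,\mathbb E_a[\Delta_k]=\tfrac n2\Pr(a)\,\mathbb E_a[\Delta_k]+o_p(\sqrt n).
$$

By Chebyshev's inequality, the sum deviates from this mean by more than $\varepsilon\sqrt n$ with probability at most the expectation of $\min\{1,\|\Delta_k\|_{2,a}^2/\varepsilon^2\}$, which tends to zero. Adding over $a$ and $k$,

$$
\mathbb E_n[\Gamma(\hat f)]=\mathbb E_n[\Gamma(f^*)]+\tfrac12\big(\mathbb E[\Delta_1]+\mathbb E[\Delta_2]\big)+o_p(n^{-1/2}).
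$$

In all cases $\mathbb E[\Delta_k]=o_p(1)$, and $\mathbb E_n[\Gamma(f^*)]=\mathbb E[\Gamma(f^*)]+O_p(n^{-1/2})$ by Chebyshev's inequality. When $\Gamma$ is an entry of $\psi$, identity (2), the Cauchy–Schwarz inequality in each population and Assumption 4.4 give $\mathbb E[\Delta_k]=o_p(n^{-1/2})$. Hence

$$
\begin{aligned}
\mathbb E_n[\psi(\theta^*,\hat f)]&=\mathbb E_n[\psi^*]+o_p(n^{-1/2})=O_p(n^{-1/2}),\\
\hat J&=J+o_p(1),\\
\mathbb E_n[\psi(\theta^*,\hat f)\,\psi(\theta^*,\hat f)^\top]&=\Sigma+o_p(1).
\end{aligned}\tag{6}
$$

**Linearization and variance.** Since $J^{-1}$ is bounded, $\hat J$ is invertible with probability tending to one, and $\hat J^{-1}=J^{-1}+o_p(1)$. Solving the affine estimating equation and using (6),

$$
\hat\theta-\theta^*=-\hat J^{-1}\mathbb E_n[\psi(\theta^*,\hat f)]=-J^{-1}\mathbb E_n[\psi^*]+o_p(n^{-1/2}).
$$

Replacing $\theta^*$ by $\hat\theta$ moves each of the bounded scores $\psi(\theta^*,\hat f)$ by at most $C\|\hat\theta-\theta^*\|=o_p(1)$. So the last line of (6) gives $\hat\Sigma=\Sigma+o_p(1)$, and hence $\hat V=V+o_p(1)$. This proves (i).

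**Normal limit and coverage.** We use the Lindeberg–Feller theorem in the following form. If, for each $n$, the vectors $\xi_{n,1},\dots,\xi_{n,n}$ have fixed dimension, are independent, centered and bounded by a constant, and have average covariance $I$, then $n^{-1/2}\sum_i\xi_{n,i}\to_dN(0,I)$.

If $V\succeq cI$, this applies to $-V^{-1/2}J^{-1}\psi^*(Z^i)$. Multiplying the expansion in (i) by $\sqrt n\,V^{-1/2}$ then proves (ii).

For (iii), scale $\nu$ to unit length and apply it to $-\nu^\top J^{-1}\psi^*(Z^i)/\sqrt{\nu^\top V\nu}$. By (i), $\nu^\top\hat V\nu/\nu^\top V\nu\to_p1$, and so

$$
\frac{\sqrt n\,\nu^\top(\hat\theta-\theta^*)}{\sqrt{\nu^\top\hat V\nu}}\to_dN(0,1).
$$

The coverage therefore tends to $1-\alpha$. $\blacksquare$

### A.3 Proof of Corollary 4.6

Write $\tau=\tau(t_1,t_0)$. We have

$$
\hat\tau-\tau=(\mathbb E_{n,e}[Q]-\mathbb E_e[Q])^\top\theta_1^*+\mathbb E_{n,e}[Q]^\top(\hat\theta_1-\theta_1^*).
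$$

Since $n_e/n-\Pr(e)$ and $\mathbb E_{n,e}[Q]-\mathbb E_e[Q]$ are $O_p(n^{-1/2})$, part (i) of the theorem gives

$$
\hat\tau-\tau=\mathbb E_n\left[\frac{1\{e\}}{\Pr(e)}(Q-\mathbb E_e[Q])^\top\theta_1^*-\mathbb E_e[Q]^\top(J^{-1}\psi^*)_1\right]+o_p(n^{-1/2}),
$$

where $(\cdot)_1$ denotes the first block. The two terms in brackets are bounded, and centered in each population. They are uncorrelated, because $Q$ is a function of $S_0$ and $\mathbb E_e[\psi^*\mid S_0]=0$. The bracket thus has variance $s^2$. Part (i) and Chebyshev's inequality give $\hat s^2=s^2+o_p(1)$. The last step of Section A.2 now yields both claims. $\blacksquare$
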